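# Easy Bayesian networks of nearly log-squared cliquewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of directed acyclic graphs is constructed on which exact inference with binary variables takes polynomial time, for all conditional tables and all evidence. Their moral graphs have cliquewidth $\Omega(\log^2 N/\log\log N)$, where $N$ is the number of table entries. For binary variables, this refutes the belief of Becker and Geiger that every structure of superlogarithmic cliquewidth is hard. The exponent 2 is optimal if 3-SAT with $s$ clauses requires circuits of size $2^{s^{1-o(1)}}$: under this hypothesis, every sequence of structures with cliquewidth at least $\log^{2+\epsilon}N$ is hard. Under the same hypothesis, the critical exponent is 1 when the in-degree is bounded or the variables have three states.

## 1 Introduction

The cost of the junction tree algorithm [LS88] is exponential in the *cliquewidth* of the moral graph, which is its treewidth plus 1. Becker and Geiger [BG96] showed how to find a close to optimal junction tree fast enough that inference is polynomial whenever the state spaces are bounded and the cliquewidth is logarithmic. They then asked how far this can be improved. By padding, they showed that *some* networks of cliquewidth $\log^{1+\epsilon}n$ are hard, unless NP-complete problems have subexponential algorithms. They also stated their belief that *all* structures of superlogarithmic cliquewidth are hard, given suitable conditional tables. In this paper we determine the exponent at which all structures become hard, under a hypothesis on 3-SAT.

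Later work has supported the belief. Chandrasekaran, Srebro and Harsha [CSH08] used grid minors to show, conditionally, that inference in binary Markov networks is superpolynomial in the treewidth on every class of graphs. Grid minors cannot give an exponent above the square root of the treewidth [RST94]. Marx [Ma10] proved a nearly tight conditional bound for constraint satisfaction on every class of graphs, and Kwisthout, Bodlaender and van der Gaag [KBG10] transferred it to Bayesian networks. These two results need unbounded state spaces.

The familiar ways to beat the junction tree algorithm restrict the input. Some need special tables, such as noisy-or tables [He89], tables with context-specific independence [BFGK96], or functional tables [Da20]. Others, such as the removal of barren vertices [Sh86], need suitably placed evidence. Neither kind contradicts the belief.

We offer a counterexample that restricts neither the tables nor the evidence, together with a matching lower bound. The results are summarized below. Here $N$ is the number of table entries, and $0<\alpha\le1$ and $\epsilon>0$ are constants. The third column is unconditional. The last assumes the circuit lower bound SH for 3-SAT stated in Section 2.

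| States | In-degree | Some sequence is easy at cliquewidth | Every sequence is hard from cliquewidth |
|---|---|---|---|
| 2 | any | $\Omega(\log^2N/\log\log N)$ | $\log^{2+\epsilon}N$ |
| 2 | $O(\log^\alpha N)$ | $\Omega(\log^{1+\alpha}N/\log\log N)$ | $\log^{1+\alpha+\epsilon}N$ |
| 2 | bounded | $\log N$ [BG96] | $\log^{1+\epsilon}N$ |
| 3 | any | $\log N$ [BG96] | $\log^{1+\epsilon}N$ |

In Section 3, we describe the easy networks and their inference algorithm. In Section 4, we analyze its complexity. In Section 5, we embed 3-SAT in undirected graphs. In Section 6, we account for the directions of the arcs and the normalization of the tables, and obtain the lower bounds. In Section 7, we discuss what remains open.

## 2 The Inference Problem

**Definition** The *skeleton* of a DAG $D$ is obtained by ignoring directions. The *moral graph* is obtained from the skeleton by connecting every two parents of a common child. The *cliquewidth* of $D$ is that of its moral graph. When every vertex has $q$ states, the *size* of $D$ is $N=\sum_v q^{1+|pa(v)|}$.

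**Definition** *Inference on $D$* is the following problem: given rational conditional tables for $D$ and values for some of its vertices (the *evidence*), compute the probability of the evidence exactly. A sequence of DAGs with $N\to\infty$ is *easy* if inference on its members takes time polynomial in $N$ and the bit length of the entries. The algorithm may use polynomially long advice that depends on $D$. Otherwise the sequence is *hard*.

Computing posterior probabilities is an equivalent problem. A posterior is a ratio of two probabilities of evidence, and the converse follows from the chain rule. Our algorithm uses no advice; allowing it only strengthens the lower bounds.

Logarithms are to base 2. Suppose that $D$ has maximum in-degree $d$ and cliquewidth $k$, and that its skeleton has cliquewidth $\tau$. Adding to each clique of a junction tree of the skeleton the parents of its members gives a tree decomposition of the moral graph. Hence

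$$k\le(d+1)\tau,\qquad d+1\le\log N. \tag{1}$$

**Hypothesis SH** For every $\delta>0$ and all sufficiently large $s$, no Boolean circuit of size $2^{s^{1-\delta}}$ decides the satisfiability of 3-CNF formulas with $s$ clauses.

This is a circuit form of the Satisfiability Hypothesis; see [LV26]. We use circuits because the sequence of DAGs is arbitrary and need not be computable. We do not assume the Exponential Time Hypothesis, whose refutation has been announced (see again [LV26]).

## 3 The Row Elimination Algorithm

**Definition** For positive integers $a,b,d$, the DAG $D(a,b,d)$ has $a$ *rows*. Row $i$ contains *blocks* $T_{i0},\dots,T_{ib}$, each consisting of $d$ parentless vertices, and vertices $v_{i1},\dots,v_{ib}$. The parents of $v_{ij}$ are the vertices of $T_{i,j-1}$ and $T_{ij}$ and, if $i>1$, the vertex $v_{i-1,j}$.

**Lemma 1** *The cliquewidth of $D(a,b,d)$ is larger than $\min(ad,b)$.*

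**Proof:** For each $i$ and each $l\le d$, the $l$-th vertices of $T_{i0},\dots,T_{ib}$ form a path in the moral graph. For each $j$, so do $v_{1j},\dots,v_{aj}$. All these paths are disjoint, and every path of the first kind is adjacent to every path of the second. Thus $K_{ad,b}$ is a minor of the moral graph, and its treewidth is $\min(ad,b)$. □

Standard preprocessing does not remove this width. If $a\ge2$ and just $v_{a1},\dots,v_{ab}$ are observed, then no vertex is barren, and the minor survives the deletion of the observed vertices.

Let all variables be binary. For a vertex $v$, let $\lambda_v(x)$ be 0 if the evidence excludes $v=x$, and 1 otherwise. Multiply the tables and the functions $\lambda_v$ of rows $1,\dots,i$, and sum out everything except $v_{i1},\dots,v_{ib}$. Call the result $m_i(x_1,\dots,x_b)$. Let $m_0$ be the indicator of the all-zero string. The probability of the evidence is $\sum_x m_a(x)$.

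We store $m_i$ in the form known as a tensor train [Os11], which has been used for approximate inference in [NROV14]. Here the representation will be exact.

**Definition** A *chain* for a function $m$ on $\{0,1\}^b$ consists of index sets $I_0,\dots,I_b$ with $|I_0|=|I_b|=1$, and of $I_{j-1}\times I_j$ matrices $F_j(0),F_j(1)$, such that $m(x)=F_1(x_1)\cdots F_b(x_b)$.

The obvious way to absorb a row multiplies each $|I_j|$ by $2^d$. The next lemma removes the dependence on $d$. The idea is to write each table as a sum of two terms, one of which ignores the parents. That term cuts the row, so it suffices to remember where the row was last cut.

**Lemma 2** *From a chain for $m_{i-1}$ with index sets $I_j$, one can construct a chain for $m_i$ with index sets $I'_j$ satisfying $|I'_j|\le |I_0|+\dots+|I_j|$.*

**Proof:** Let $\pi_j(t)$ be the product of the priors and the functions $\lambda_v$ of the block $T_{ij}$ at the value $t\in\{0,1\}^d$. Let $p_j(y,t,t')$ be the probability that $v_{ij}=1$ given $v_{i-1,j}=y$, $T_{i,j-1}=t$ and $T_{ij}=t'$. For $i=1$ it does not depend on $y$. Put

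$$\beta_j(0,x)=\lambda_{v_{ij}}(x)(1-x),\qquad \beta_j(1,x)=\lambda_{v_{ij}}(x)(2x-1).$$

Since $v_{ij}$ is binary and its table is normalized,

$$\lambda_{v_{ij}}(x)\,P(v_{ij}=x\mid y,t,t')=\beta_j(0,x)+\beta_j(1,x)\,p_j(y,t,t'). \tag{2}$$

Expanding the product over $j$ gives $m_i(x)=\sum_{z\in\{0,1\}^b}\varphi(z)\prod_j\beta_j(z_j,x_j)$, where

$$\varphi(z)=\sum_{y}\sum_{t_0,\dots,t_b} m_{i-1}(y)\prod_{j=0}^b\pi_j(t_j)\prod_{j:\,z_j=1}p_j(y_j,t_{j-1},t_j).$$

Let $O_j=F_j(0)+F_j(1)$. For $0\le u\le w\le b$, define the $I_u\times I_w$ matrix

$$S_{uw}=\sum_{t_u,\dots,t_w}\ \prod_{j=u}^w\pi_j(t_j)\ \prod_{j=u+1}^w\Big(\sum_y p_j(y,t_{j-1},t_j)F_j(y)\Big),$$

where an empty matrix product is the identity. When $z_j=0$, no factor of $\varphi(z)$ involves both $t_{j-1}$ and $t_j$. So if the zeros of $z$ are at $j_1<\dots<j_r$, then

$$\varphi(z)=S_{0,j_1-1}\,O_{j_1}\,S_{j_1,j_2-1}\,O_{j_2}\cdots O_{j_r}\,S_{j_r,b}. \tag{3}$$

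For example, when $b=3$ we have $\varphi(101)=S_{01}O_2S_{23}$ and $\varphi(111)=S_{03}$.

Let $I'_j$ be the disjoint union of $I_0,\dots,I_j$. Let $E_j(1)$ be the matrix of the inclusion of $I'_{j-1}$ in $I'_j$. Let $E_j(0)$ have the block $S_{u,j-1}O_j$ in position $(I_u,I_j)$ for every $u<j$, and zeros elsewhere. Let $R$ be the column vector whose block $I_u$ is $S_{ub}$.

By induction on $j$, the row vector $E_1(z_1)\cdots E_j(z_j)$ is supported on the block $I_u$, where $u$ is the position of the last zero among $z_1,\dots,z_j$. There it equals the part of (3) up to and including $O_u$. If there is no zero, then $u=0$ and the value is 1. Consequently, $\varphi(z)=E_1(z_1)\cdots E_b(z_b)R$.

The matrices $\beta_j(0,x)E_j(0)+\beta_j(1,x)E_j(1)$, with the last one multiplied by $R$, are therefore a chain for $m_i$. □

The algorithm is given in Figure 1.

> **ALGORITHM Eliminate-Rows**
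>
> **Input:** *Binary tables and evidence for $D(a,b,d)$.*
> **Output:** *The probability of the evidence.*
>
> $F_j(0)\leftarrow1$ and $F_j(1)\leftarrow0$ for all $j$;
> **For** $i=1,\dots,a$ **do**
> &emsp;compute all $O_j$, $S_{uw}$, $E_j$ and $R$ for row $i$;
> &emsp;$F_j(x)\leftarrow\beta_j(0,x)E_j(0)+\beta_j(1,x)E_j(1)$ for all $j,x$;
> &emsp;$F_b(x)\leftarrow F_b(x)R$ for both $x$;
> **return** $\prod_{j=1}^b\big(F_j(0)+F_j(1)\big)$.

Figure 1: The row elimination algorithm

## 4 Implementation and Complexity

**Theorem 3** *For all binary tables and all evidence, Eliminate-Rows solves inference on $D(a,b,d)$ in $O\big(ab^2\,4^d\binom{a+b}{a}^3\big)$ arithmetic operations on numbers of polynomial length.*

**Proof:** Correctness follows from Lemma 2. Since $\sum_{u\le j}\binom{i-1+u}{i-1}=\binom{i+j}{i}$, after $i$ rows we have $|I_j|\le\binom{i+j}{i}$. So no matrix has more than $\chi=\binom{a+b}{a}$ rows or columns.

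To compute the matrices $S_{uw}=\sum_tV_{uw}(t)$, start from $V_{uu}(t)=\pi_u(t)\,\mathrm{Id}$ and use

$$V_{uw}(t')=\pi_w(t')\sum_{t,y}p_w(y,t,t')\,V_{u,w-1}(t)\,F_w(y).$$

This takes $O(4^d\chi^3)$ operations for each $i,u,w$, and dominates the remaining work.

Let $\Lambda$ be the product of the denominators of all table entries. The answer multiplied by $\Lambda$ is an integer between 0 and $\Lambda$. The algorithm never divides, and every denominator is invertible modulo $\Lambda+1$. We may therefore run it modulo $\Lambda+1$. □

**Theorem 4** *For every constant $0<\alpha\le1$, there is an easy sequence of binary DAGs with in-degree $O(\log^\alpha N)$ and cliquewidth $\Omega(\log^{1+\alpha}N/\log\log N)$.*

**Proof:** For $d\ge2$, let $a=\lceil d^{1/\alpha}/\log d\rceil$. Take $D(a,ad,d)$ together with $d^a$ isolated vertices. Since $d\le a\log d$, we have $\log N=\Theta(a\log d)=\Theta(d^{1/\alpha})$. The in-degree is at most $2d+1$, and by Lemma 1 the cliquewidth exceeds $ad$. Finally, $\binom{a+ad}{a}\le(3(d+1))^a$, so Theorem 3 gives $2^{O(a\log d)}=N^{O(1)}$ operations. □

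The number of vertices is $N^{\Theta(1)}$, so the theorem also holds with the number of vertices in place of $N$, as in [BG96]. For $\alpha=1$, the isolated vertices can be omitted without changing the bounds in terms of $N$. In that case every junction tree has a table with $N^{\Omega(\log N/\log\log N)}$ entries.

## 5 The Undirected Problem

We now turn to the lower bound. In this section and the next, $k$ is a large integer and $n=k^5$. We write $x\gtrsim y$ for $x\ge y/\log^{O(1)}n$. A graph is *subcubic* if its maximum degree is at most three. The set of edges leaving a vertex set $U$ is $\partial U$. A graph has *expansion* $\theta$ if $|\partial U|\ge\theta|U|$ whenever $U$ contains at most half of the vertices.

**Definition** Disjoint vertex sets $A,B$ of equal size are *joined* if any two subsets of $A$ and $B$ of the same size $y$ are connected by $y$ disjoint paths. A set or multiset $T$ of vertices is *$\rho$-linked* if, for every $U$, one of $U$ and its complement contains at most $\rho|\partial U|$ members of $T$.

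We use the following published results.

**F1** [CC15, Theorem 1.1]. A graph of treewidth at least $t$ contains a subdivision of a subcubic graph that has $O(t^4)$ vertices and treewidth at least $t/\log^{O(1)}t$.

**F2** [CC16]. There is a constant $c$ such that, for $h,r\ge3$, a graph of treewidth $t\ge h(r\log t)^c$ contains the following *path-of-sets system*. It has disjoint connected induced subgraphs $C_1,\dots,C_r$, each with sets $A_i,B_i$ of size $h$ that are joined in $C_i$. For $i<r$, it has $h$ paths from $B_i$ to $A_{i+1}$. All these paths are disjoint and have no interior vertex in any $C_j$.

**F3** [KRV09]. For even $g$, one can adaptively split $g$ points into two halves $O(\log^2g)$ times, receiving each time an arbitrary perfect matching between the halves, so that with high probability the union of the matchings has expansion $\Omega(1)$.

**F4** [CN19, Theorem 1.2]. Let $X$ be a simple graph with $g$ vertices, maximum degree $\Delta$ and expansion $\theta<1$. There is a constant $c$ such that every graph with at most $\theta^3g/(c\Delta^5\log^2g)$ vertices and edges in total is a minor of $X$. A randomized algorithm finds the minor with high probability in time polynomial in $g$ and $\Delta/\theta$.

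**F5** [KS96]. A multigraph with at most $n$ vertices and minimum cut $\mu>0$ has at most $n^{2j}$ cuts of size at most $j\mu$, for every integer $j\ge1$.

Our plan follows the degree-4 sparsifier of [CC15], which builds an expander inside a path-of-sets system. The paths of that construction overlap, and a binary variable cannot carry two bits. The next two lemmas deal with this. The random splitting of a highly connected graph in the first of them follows Rao and Zhou [RZ10].

**Lemma 5** *There is a number $\rho=\log^{O(1)}n$ with the following property. Let $C$ be a connected subcubic graph with at most $n$ vertices and with joined sets $A,B$ of size $h\ge n^{1/6}$. Then $C$ has a subgraph $C_0$ in which disjoint 2-edge-connected subgraphs can be contracted to give a multigraph $Q$ of maximum degree at most $\rho$. Moreover, $Q$ has edge-disjoint spanning subgraphs $Q_1,Q_2$ and disjoint vertex sets $A',B'$ of size $\lceil h/\rho\rceil$ such that:*

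1. *$A'\cup B'$ is $\rho$-linked in both $Q_1$ and $Q_2$.*
2. *The vertices of $A'$ and $B'$ are connected to $A$ and $B$, respectively, by disjoint paths of $C$ that have only their first vertex in $C_0$.*
3. *Every vertex of $Q$ that is not the result of a contraction has degree at most two in $Q_1$.*

**Proof:** Call the members of $A\cup B$ *terminals*, and call a set *light* if it holds at most $h$ of them. If $U$ is light and, say, $|U\cap A|\ge|U\cap B|$, then $U\cap A$ can be connected to $B\setminus U$ by $|U\cap A|$ disjoint paths. Hence the terminals are 2-linked.

In particular, every bridge has at most two terminals on one side. Directing each bridge away from that side, we find a 2-edge-connected component $C_0$ such that every component of $C-C_0$ holds at most two terminals. Move these terminals to the vertex of $C_0$ at which their component hangs. The resulting multiset is 2-linked in $C_0$, and no vertex holds more than seven terminals. Property 2 will hold provided that we choose terminals at distinct vertices of $Q$.

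*Contraction.* Let $\ell=\lceil3\log n\rceil$, $K=\lceil\log^8n\rceil$ and $L=(2\ell+2)K$. As long as some light set $U$ of at least two vertices has $|\partial U|\le L$ and induces a 2-edge-connected subgraph, contract it. Keep parallel edges and discard loops. Let $Q$ be the result. It is 2-edge-connected, and its terminals are 2-linked. Each of its vertices has degree at most $L$, holds at most $2L$ terminals, and is a single vertex or a 2-edge-connected subgraph of $C_0$.

A path of vertices of degree two in $Q$ holds at most four terminals. Indeed, each initial segment holds at most 4 or at least $2h-4$ terminals, and one vertex adds at most $2L$. In particular, $Q$ is not a cycle. Call a vertex of degree at least three a *node*. The edges of $Q$ split into *threads*, which run from node to node through vertices of degree two. A node is *big* if its degree is at least $K$, and *small* otherwise.

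Let $W$ be a 2-edge-connected component of $Q[U]$, possibly a single vertex. Then $|\partial W|\le|\partial U|$. The reason is that every edge from $W$ to $U\setminus W$ is a bridge of $Q[U]$ but not of $Q$, so the part of $U$ behind it meets an edge of $\partial U$. It follows that a light set with $|\partial U|\le L$ induces a forest. This has two consequences.

(a) *A cut that separates two big nodes has at least $K$ edges.* Otherwise its light side induces a forest, and we take $W$ to be a big node on that side.

(b) *A cycle without big nodes has more than $2\ell+2$ nodes.* Otherwise its vertex set has at most $L$ leaving edges and $O(L^2)$ terminals, so it is light and would induce a forest.

*Links.* A *dart* is a thread with a direction. For each dart $\eta$ leaving a small node, take an independent random walk $w(\eta)$. It starts with $\eta$, leaves each small node by a uniformly chosen thread other than the one it came by, and stops at the first big node, denoted $f(\eta)$.

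By (b), different walks of $\ell$ threads that start with $\eta$ and meet no big node end at different nodes. So $w(\eta)$ fails to stop within $\ell$ threads with probability at most $n2^{1-\ell}\le2n^{-2}$. The transition probabilities into any dart sum to at most 1. By induction on $j$, the expected number of walks whose $j$-th dart is a given one is therefore at most 1. By the Chernoff and union bounds, we can fix the walks so that each has at most $\ell$ threads and each thread lies on $O(\log n)$ of them.

On the darts leaving each small node, fix a connected graph of bounded degree and constant expansion. We define three kinds of *links*:

- each thread with two big ends;
- the union $w(\eta)\cup w(\bar\eta)$, where $\eta,\bar\eta$ are the two darts of a thread with two small ends;
- the union $w(\eta)\cup w(\eta')$, where $\eta\eta'$ is an edge of one of these expanders.

By (b), a link is a path or cycle of at most $2\ell$ threads, with big ends and no big interior vertex. Every vertex that is not a big node is interior to some link. Each link shares an edge with at most $\Delta=\Theta(\log^2n)$ links. Let $H$ be the multigraph on the big nodes that has one edge for each link.

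(c) *For every set $W$ of big nodes, there is a set $U\subseteq V(Q)$ whose big nodes are exactly $W$ and for which $|\partial_QU|=O(|\partial_HW|)$.*

To see this, give a dart $\eta$ the side of $f(\eta)$. Give each small node the side of the majority of the darts leaving it, breaking ties arbitrarily. Give the interior of each thread the side of one of its ends. By expansion, the number of minority darts is $O(|\partial_HW|)$. A thread whose ends are on different sides either carries a minority dart or gives a link of the first or second kind in $\partial_HW$. This proves (c). By (a), every cut of $H$ has $\Omega(K)$ edges.

*Sampling.* Give each link independently one of the labels $0,1,2$, each with probability $1/(6\Delta)$, and otherwise no label. *Keep* a labelled link if it shares no edge with another labelled link. A link is kept with a prescribed label with probability at least $1/(12\Delta)$. Among any $y$ links, there are $\Omega(y/\Delta^2)$ for which these events depend on disjoint sets of labels. Hence, for some $\gamma=\Theta(\Delta^{-3})$, at least $\gamma y$ of the $y$ links are kept with the prescribed label, except with probability $e^{-\gamma y}$. Since $\gamma K=\Omega(\log^2n)$, F5 shows that with high probability this holds for every cut of $H$ and every label.

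Assign to each vertex that is not a big node one link through it. A terminal is *served* if its vertex is a big node, or if its assigned link is kept with label 0. A link has $O(\ell L)$ terminals in its interior. So either half of $A$ is at big nodes, or $A$ is assigned $\Omega(h/(\ell L))$ different links. With high probability, therefore, $\gtrsim h$ terminals of $A$ are served, and likewise for $B$. Fix such an outcome. For large enough $\rho$, we can greedily choose $\lceil h/\rho\rceil$ served terminals from each of $A$ and $B$ so that no two share a vertex or an assigned link. Their vertices form $A'$ and $B'$.

Split the link of each chosen terminal that has one into two *tails* at the terminal's vertex. Put one tail in $Q_1$ and the other in $Q_2$. Also put every kept link of label $j\in\{1,2\}$ in $Q_j$. Kept links are edge-disjoint. An uncontracted vertex has degree at most three and so lies on at most one of them, which gives Property 3.

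For Property 1, let $U$ have $y$ leaving edges in $Q_j$, and let $W$ be its set of big nodes. Then $|\partial_HW|\le y/\gamma$. By (c), some set $U'$ with the same big nodes has $y'=O(y/\gamma)$ leaving edges in $Q$. A chosen terminal is on the same side for $U$ and $U'$ unless its tail in $Q_j$ crosses one of the two cuts. This exception applies to at most $y+y'$ terminals. One side of $U'$ holds at most $2y'$ terminals. So one side of $U$ holds at most $y+3y'=O(y/\gamma)$ chosen terminals. □

We note two consequences of Property 1 and the degree bound.

First, *disjoint subsets $Y,Z$ of $A'\cup B'$ of size $y$ are connected in $Q_j$ by at least $y/(2\rho^2)$ disjoint paths.* If $x$ vertices separate $Y$ from $Z$, then the set reachable from $Y$ without them shows that $y-x\le\rho^2x$. Menger's theorem now applies.

Second, *$Q_1$ has treewidth $\gtrsim h$.* If its cliquewidth is $x\le|A'\cup B'|/4$, then some $x$ vertices leave no component with more than half of $A'\cup B'$. Some union of components then holds between a quarter and a half of $A'\cup B'$, and so $|A'\cup B'|\le4\rho^2x$.

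**Lemma 6** *Let $p_1,\dots,p_4$ be distinct vertices of a 2-edge-connected subcubic graph $S$. Then either $S$ has disjoint paths from $p_1$ to $p_3$ and from $p_2$ to $p_4$, or $S$ has the cycle $p_1p_2p_3p_4$ as a minor, with each $p_i$ in its own branch set.*

**Proof:** The graph $S$ is 2-connected. In a 2-connected graph, every vertex $v$ has a neighbor that is not a cut vertex after $v$ is deleted. Contracting $v$ into that neighbor preserves 2-connectivity as long as four vertices remain. Repeat this until only $p_1,\dots,p_4$ are left. The result has a Hamilton cycle. Either this cycle is $p_1p_2p_3p_4$, or it contains both $p_1p_3$ and $p_2p_4$. □

**Definition** Given a rational $2\times2$ matrix $M_{uv}$ for each edge of a graph $G$, the *spin sum* is
$$Z(G,M)=\sum_{\sigma\in\{0,1\}^{V(G)}}\ \prod_{uv\in E(G)}M_{uv}(\sigma_u,\sigma_v).$$
A problem *reduces* to another if it can be solved in polynomial time with an oracle for the other and with advice that depends only on the graphs.

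Spin sums on a minor of a subdivision of $G$ reduce to spin sums on $G$. Put the identity on contracted edges and the all-ones matrix $J$ on deleted edges, multiply the matrices along subdivided edges, and correct by a power of two.

**Lemma 7** *Let $G$ be a subcubic graph with at most $n$ vertices and treewidth $\gtrsim k$. There is a simple graph $X$ with $\gtrsim k$ vertices, maximum degree $O(\log^2n)$ and expansion $\gtrsim1$, and there are signs $\varepsilon(\sigma)=\pm1$, such that computing*
$$\sum_{\sigma\in\{0,1\}^{V(X)}}\varepsilon(\sigma)\prod_{uv\in E(X)}M_{uv}(\sigma_u,\sigma_v) \tag{4}$$
*for given matrices $M$ reduces to spin sums on $G$.*

**Proof:** Apply F2 with an odd $r=\Theta(\rho^2\log^3n)$ and with $h\gtrsim k$. Apply Lemma 5 to every $C_i$ with $i$ even, and perform all the contractions in $G$. Let $g$ be the largest even number not exceeding $h/(2\rho^3)$.

In each even $C_i$, choose $g$ disjoint paths of $Q_1$ from $A'$ to $B'$. Their first vertices are called *entries*. Extend the paths to $A_i$ and $B_i$ by Property 2, and connect them through the odd subgraphs, whose sets $A_i,B_i$ are joined. We obtain $g$ disjoint paths from $C_1$ to $C_r$, called *wires*.

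Run F3 on the set of wires. To answer a split, take an unused even $C_i$. Connect the entries of the still unmatched wires in one half to those in the other half by disjoint paths of $Q_2$, called *rungs*. Each rung matches two wires, and at least a $1/(2\rho^2)$ fraction of the unmatched wires become matched. After $O(\rho^2\log n)$ such steps, the matching is perfect. Fix a successful run, and let $X$ be the union of the matchings with parallel edges merged. It has the stated degree and expansion.

Wires and rungs are edge-disjoint, and each vertex lies on at most one wire and one rung. Suppose that a rung passes through a vertex of a wire without ending there. This vertex has degree at least four, so it is a contracted subgraph. The four edges end at distinct vertices of that subgraph, because $G$ is subcubic. By Lemma 6, we can either separate the wire from the rung there, or replace the vertex by a 4-cycle, called a *ring*, at whose vertices they attach alternately. Do this at every such vertex, subdivide every edge of the wires and rungs twice, and delete the rest. The result is a minor of a subdivision of $G$.

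Put the Hadamard matrix $\mathrm{Had}(x,y)=(-1)^{xy}$ on the edges of each ring and on the four edges leaving it. Let $x_1,\dots,x_4$ be the spins of the ring's neighbors, in cyclic order. Summing over the spins $y_i$ of the ring, first over $y_1$ and $y_3$, gives

$$\sum_{y}(-1)^{y_1y_2+y_2y_3+y_3y_4+y_4y_1+\sum_ix_iy_i}=8\,[x_1=x_3]\,[x_2=x_4]\,(-1)^{x_1x_2}.$$

Thus a ring lets two bits cross at the price of a sign. (This is the signed swap familiar from tensor networks.)

On each rung, choose an edge that does not touch a ring. Give it the matrix $M_{uv}$ of the corresponding edge of $X$, or $J$ if a parallel rung has already received $M_{uv}$. Give all remaining edges the identity. After the rings are summed out, a nonzero term is constant along each wire and along each of the two parts of each rung. So the spin sum equals (4) times a fixed power of 8, with signs that depend only on the spins of the wires. □

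**Lemma 8** *For $G$ as in Lemma 7, there is an $s\gtrsim k$ such that 3-SAT with at most $s$ clauses reduces to spin sums on $G$, by a randomized reduction with error at most $1/3$.*

**Proof:** The standard reduction turns the formula into the problem of finding the independence number of a graph $F$ with $m=O(s)$ vertices and $O(s)$ edges. By F4, we can find $F$ as a minor of $X$.

Give each vertex $v$ of $F$ the weight $\omega_v=5m^2+r_v$, with $r_v$ uniform in $\{1,\dots,4m\}$, and let $\zeta=2^{m+2}$. Choose matrices that make each branch set constant, forbid two adjacent branch sets from both being 1, and force unused vertices to 0. Let them also contribute the factor $\zeta^{\omega_v}$ when the branch set of $v$ is 1. Then (4) equals $\sum_I\pm\zeta^{\omega(I)}$, summed over the independent sets $I$ of $F$.

By the isolation lemma [MVV87], the largest weight $\omega^*$ is attained by a single set with probability at least $3/4$. In that case the absolute value of the sum is between $\frac34\zeta^{\omega^*}$ and $\frac54\zeta^{\omega^*}$. This determines $\omega^*$, and the independence number is $\lfloor\omega^*/(5m^2)\rfloor$. □

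## 6 The Directed Problem

It remains to realize spin sums by normalized tables on a given DAG. With three states this is simple, since the third state can absorb the missing probability.

**Lemma 9** *Spin sums on the moral graph of $D$ reduce to ternary inference on $D$.*

**Proof:** The value $Z(G,M+tJ)$, where $G$ is the moral graph, is a polynomial in $t$ of degree at most $|E(G)|$. By interpolation from large values of $t$, we may assume that the matrices are positive.

Every moral edge lies in some family $\{v\}\cup pa(v)$. Collect the matrices into one factor $f_v$ for each family, scaled to have values at most $1/2$. Call the third state *failure*. If a parent of $v$ has failed, then $v$ fails. Otherwise $v$ takes the value $x\in\{0,1\}$ with probability $f_v(x,pa(v))$, and fails with the remaining probability. At each vertex without children, merge the outcomes 0 and 1 into the state 0, and observe that state. Every failure reaches such a vertex, so the probability of the evidence is $\sum_\sigma\prod_vf_v$. □

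With two states, Theorem 4 shows that the moral graph can overstate the difficulty, so we work in the skeleton. Along a directed path, the tables can produce only stochastic matrices. We therefore need paths that permit more.

**Definition** A subdivision in the skeleton of $D$ is *adjustable* if each of its subdivided edges either is not a directed path of $D$, or has an interior vertex with a child outside the subdivision. These *extra children* must be distinct.

The repeated use of F1 after contractions in the next proof is an idea of Korhonen [Ko23].

**Lemma 10** *If the skeleton of $D$ has treewidth at least $k$, then it contains an adjustable subdivision of a 3-regular graph $G$ that has at most $n$ vertices and treewidth $\gtrsim k$.*

**Proof:** Apply F1 to the skeleton, then F2 with $r=3$, and then Lemma 5 to $C_2$. We obtain $Q_1$ of treewidth $\gtrsim k$, in which every vertex of degree at least three is a contracted one.

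Deleting vertices of degree at most one, suppressing vertices of degree two, and deleting loops and parallel edges all preserve treewidth when it is at least three. Together with F1, this shows that $Q_1$ contains a subdivision of a simple 3-regular graph $G_1$ of treewidth $\gtrsim k$. All vertices of $G_1$ are contracted vertices.

Partition the edges of $G_1$ into four matchings, by Vizing's theorem, and process them in turn. Contract the edges of the current matching that are still present, which at most halves the cliquewidth. Pass to a subcubic subgraph by F1, and undo the contraction. The two ends of an edge of this matching now have degree sum at most five.

After four rounds, we have a subgraph of $G_1$ of treewidth $\gtrsim k$ in which no two vertices of degree three are adjacent. Simplify it as above to a 3-regular graph $G$. Every edge of $G$ corresponds to a path with a contracted vertex in its interior.

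Now return to the skeleton, where each contracted vertex becomes a 2-connected subcubic subgraph. At a vertex of $G$, connect its three edges by a minimal tree in that subgraph. Where a path passes through a contracted vertex, it enters and leaves the subgraph at distinct vertices $p$ and $q$. Take two internally disjoint paths between them. If one is not directed, use it. Otherwise both run the same way, say from $p$ to $q$, since $D$ is acyclic. One of them has an interior vertex, and we use the other. Then $p$ has a child in the subgraph that is not on the subdivision. □

**Lemma 11** *If the skeleton of $D$ contains an adjustable subdivision of a 3-regular graph $G$, then spin sums on $G$ reduce to binary inference on $D$.*

**Proof:** The tables will ignore all arcs outside the subdivision, except those to the extra children. Vertices that are not mentioned below are uniform and unobserved.

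Start with the following tables. A vertex with no parent in the subdivision is uniform. Every other vertex of the subdivision is the sum modulo 2 of its parents there. A vertex of the subdivision with no child there is observed to be 0. Give each arc the value of its tail. Up to a constant, each vertex now imposes a constraint on its arcs. If it is interior to a path or has at most one parent, the values must be equal. Otherwise its three values must have an even sum.

Each path thus forces equality between its two ends. We can replace this equality by any positive matrix $\Phi(z,z')$, up to a known positive factor, as follows.

If some interior vertex $y$ has two parents on the path, make $P(y=0\mid z,z')$ proportional to $\Phi(z,z')$.

Otherwise, some interior vertex $y$ has an outgoing arc on the path, and either has no parent on the path or has an extra child. Transpose $\Phi$ if necessary, so that $z'$ refers to the side of this arc. Let $\nu(z)=\Phi(z,0)+\Phi(z,1)$. Introduce a factor proportional to $\nu(y)$, through the prior of $y$ in the first case and by observing the extra child in the second. Then let the head of the arc use, in place of $y=z$, a fresh random bit that equals $z'$ with probability $\Phi(z,z')/\nu(z)$. This only changes the table of the head.

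For the vertices of $G$, we have

$$[z_1=z_2=z_3]=\sum_\sigma\prod_i\mathrm{Id}(\sigma,z_i),\qquad [z_1+z_2+z_3\text{ even}]=\tfrac12\sum_\sigma\prod_i\mathrm{Had}(\sigma,z_i).$$

Let $\Gamma_v$ be $\mathrm{Id}$ or $\mathrm{Had}$, according to the constraint at $v$. The probability of the evidence is then a known positive multiple of the spin sum with matrices $\Gamma_u\Phi_{uv}\Gamma_v$.

Given matrices $M$, take $\Phi_{uv}=\Gamma_u^{-1}M_{uv}\Gamma_v^{-1}+tJ$, which is positive for large $t$. The spin sum is a polynomial in $t$ of degree at most $|E(G)|$, and its value at 0 is $Z(G,M)$. It can be found by interpolation. □

**Theorem 12** *There is a constant $c$ such that, for all large $s$, 3-SAT with $s$ clauses reduces by a randomized reduction to*

1. *binary inference on any DAG whose skeleton has cliquewidth at least $s\log^cs$, and*
2. *ternary inference on any DAG whose moral graph has cliquewidth at least $s\log^cs$.*

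*The reduction takes time polynomial in the size of the DAG, and its advice depends only on the DAG and $s$.*

**Proof:** Let $k=\lfloor s\log^cs\rfloor-1$, with $c$ large enough to cover the polylogarithmic losses. For the first claim, combine Lemmas 8, 10 and 11. For the second, apply F1 to the moral graph and combine Lemmas 8 and 9. □

**Theorem 13** *Assume SH, and let $\epsilon>0$ and $0\le\alpha\le1$. Each of the following is hard:*

1. *every sequence of binary DAGs with cliquewidth at least $\log^{2+\epsilon}N$;*
2. *every sequence of binary DAGs with in-degree $O(\log^\alpha N)$ and cliquewidth at least $\log^{1+\alpha+\epsilon}N$;*
3. *every sequence of ternary DAGs with cliquewidth at least $\log^{1+\epsilon}N$.*

**Proof:** In the first two cases, (1) shows that the skeleton has cliquewidth $\Omega(\log^{1+\epsilon}N)$. So in all three cases Theorem 12 applies with $s=\lceil\log^{1+\epsilon/2}N\rceil$, once $N$ is large.

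Suppose that the sequence is easy. There are $2^{O(s\log s)}$ formulas with $s$ clauses, so we can amplify the reduction and fix random bits that work for all of them. For infinitely many $s$, we obtain circuits for 3-SAT of size $N^{O(1)}=2^{O(s^{1/(1+\epsilon/2)})}$. This contradicts SH. □

## 7 Discussion

We have shown that polynomial inference, for all tables and all evidence, extends beyond logarithmic cliquewidth on some binary structures. Under SH, the largest possible gain is a factor equal to the in-degree, up to $\log^\epsilon N$. The algorithm rests on identity (2), in which normalization leaves a binary vertex with only one term that depends on its parents. Under SH this is essential, because the sequences of Theorem 4 become hard when their vertices have three states.

Three questions remain. The first is whether the factor $\log\log N$ in Theorem 4 can be removed. It comes from recording where each row was last cut. The second is what happens between $\log N$ and $\log^{1+\epsilon}N$ for ternary variables or bounded in-degree, where our results do not decide the belief of [BG96]. The third concerns other queries. The algorithm subtracts, so it does not compute most probable explanations. The lower bound interpolates, so it does not apply to approximate inference.

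## References

[BFGK96] C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller. Context-specific independence in Bayesian networks. UAI, 1996.

[BG96] A. Becker and D. Geiger. A sufficiently fast algorithm for finding close to optimal junction trees. UAI, 1996. arXiv:1302.3558.

[CC15] C. Chekuri and J. Chuzhoy. Degree-3 treewidth sparsifiers. SODA, 2015. arXiv:1410.1016.

[CC16] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM* 63, 2016.

[CN19] J. Chuzhoy and R. Nimavat. Large minors in expanders. arXiv:1901.09349, 2019.

[CSH08] V. Chandrasekaran, N. Srebro and P. Harsha. Complexity of inference in graphical models. UAI, 2008.

[Da20] A. Darwiche. An advance on variable elimination with applications to tensor-based computation. ECAI, 2020.

[He89] D. Heckerman. A tractable inference algorithm for diagnosing multiple diseases. UAI, 1989.

[KBG10] J. Kwisthout, H. Bodlaender and L. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. ECAI, 2010.

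[Ko23] T. Korhonen. Grid induced minor theorem in graphs of small degree. *J. Combin. Theory B* 160, 2023.

[KRV09] R. Khandekar, S. Rao and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM* 56, 2009.

[KS96] D. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM* 43, 1996.

[LS88] S. Lauritzen and D. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *J. Royal Statist. Soc. B* 50, 1988.

[LV26] M. Lampis and M. Vasilakis. The primal pathwidth ETH. arXiv:2612.30809, 2026.

[Ma10] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[MVV87] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[NROV14] A. Novikov, A. Rodomanov, A. Osokin and D. Vetrov. Putting MRFs on a tensor train. ICML, 2014.

[Os11] I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

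[RST94] N. Robertson, P. Seymour and R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory B* 62, 1994.

[RZ10] S. Rao and S. Zhou. Edge disjoint paths in moderately connected graphs. *SIAM J. Comput.* 39, 2010.

[Sh86] R. Shachter. Evaluating influence diagrams. *Operations Research* 34, 1986.
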